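# A Short Proof of the Informativeness of $K$-Means for Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples from a mixture carry a hidden partition, which records the component behind each sample. Liu and Tan stated an explicit separability condition on a spherical Gaussian mixture under which every minimizer of the $k$-means objective is close to this partition. We give a short, direct proof of their theorem with its constants intact. The proof uses a single concentration event at a fixed accuracy. After that, it needs only the Cauchy–Schwarz inequality, a counting argument, and two inequalities for a real Gaussian variable. It also reduces the required sample size from fifth order to linear in the dimension. The original argument passes through a spectral stability bound which, as a five-point example shows, is false in the form used. Our proof therefore also closes a gap.

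## I. Introduction

Fix $K\ge2$, positive weights $w_1,\dots,w_K$ that sum to one, means $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^F$, and standard deviations $\sigma_1,\dots,\sigma_K>0$. The associated spherical Gaussian mixture model (GMM) produces the points
$$\mathbf v_n=\mathbf u_{k_n}+\sigma_{k_n}\mathbf z_n,\qquad n=1,\dots,N.$$
Here the label $k_n$ equals $k$ with probability $w_k$, the vector $\mathbf z_n$ is standard Gaussian, and all these variables are independent. Grouping the indices by label gives the *target clustering* $\mathscr C$.

The $k$-means objective sees only $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$. To a partition $\mathscr C'$ of the indices into $K$ nonempty clusters with centroids $\mathbf c_1,\dots,\mathbf c_K$, it assigns the *distortion*
$$\mathcal D(\mathbf V,\mathscr C'):=\sum_{j=1}^K\sum_{n\in\mathscr C'_j}\|\mathbf v_n-\mathbf c_j\|^2 .$$
Any minimizer is called an *optimal clustering* and is written $\mathscr C^{\rm opt}$. The main theorem of Liu and Tan [1, Theorem 1] bounds the fraction of points on which $\mathscr C^{\rm opt}$ and $\mathscr C$ disagree.

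Their proof compares both clusterings with the principal subspace of the data. It combines a spectral lower bound on the distortion [2], a stability theorem for clusterings [3], and eigenvalue perturbation. It then estimates the distortion, the mean, the covariance matrix and several functions of the spectrum, each to arbitrary accuracy. We compare the two clusterings directly, and none of these steps is needed.

### A. Main Contributions

1. We prove [1, Theorem 1] in full. The only outside results used are textbook facts of probability.
2. The same proof gives more. A sample of order $F/w_{\min}$ suffices, with an absolute constant. For $K\ge3$, the separability threshold can be taken independent of the weights.
3. We give a counterexample to the deterministic bound [1, Corollary 1] on which the original proof depends.

### B. Notations

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. The extreme weights are $w_{\min}$ and $w_{\max}$. As in [1], let $\bar{\mathbf u}:=\sum_kw_k\mathbf u_k$ and
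$$\bar{\boldsymbol\Sigma}_0:=\sum_kw_k(\mathbf u_k-\bar{\mathbf u})(\mathbf u_k-\bar{\mathbf u})^T,\qquad \lambda_{\min}:=\lambda_{K-1}(\bar{\boldsymbol\Sigma}_0),\qquad \bar\sigma^2:=\sum_kw_k\sigma_k^2,$$
$$\delta_0:=\frac{(K-1)\bar\sigma^2}{\lambda_{\min}},\qquad \tau(\delta):=2\delta\Big(1-\frac{\delta}{K-1}\Big),\qquad \zeta(p):=\frac{p}{1+\sqrt{1-2p/(K-1)}} .$$
The *misclassification error (ME) distance* $\mathrm d_{\rm ME}$ between two clusterings is the fraction of indices on which their labels differ, minimized over all relabelings of one of them. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q:=1-\Phi$.

### C. Paper Outline

Section II reviews earlier work and contains the counterexample. Section III states and proves the theorems. Section IV records two consequences of the proof, and Section V lists open questions. The concentration lemma is proved in the Appendix.

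## II. Related Work

### A. Optimal Clusterings of Mixture Samples

Even, Giraud and Verzelen [6] treat balanced mixtures with a common variance. They show that exact $k$-means has exponentially small error once the separation exceeds a threshold that involves an unspecified constant. For strongly separated components, this is a much better rate than the one studied here. Davis, Díaz and Wang [7] obtain a polynomial rate, also up to constants, for a $k$-means program adapted to an unknown covariance. Li and Cao [8] give deterministic bounds when the reference clusters lie in disjoint balls. These results do not yield the explicit bound of [1] over its whole range, which includes overlapping components with unequal variances.

Several of our tools are borrowed. The first step of Section III-C is the usual basic inequality for least squares; Lei and Rinaldo [9, Lemma 5.3] use a step of this kind for $k$-means. Our concentration event is a coarse bound on the max-sliced Wasserstein distance, for which Bartl and Mendelson [10] give much finer estimates. The comparison of a square with discs in Lemma 1 is classical; see Pólya [11].

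### B. The Spectral Bound on the ME Distance

The closest earlier argument is that of Meilă [3], [4], which [1] uses in the following form. Let $\mathbf S$ be the Gram matrix of the centered data. For a clustering $\mathscr C$ with smallest and largest cluster proportions $p_{\min}$ and $p_{\max}$, put
$$\delta:=\frac{\mathcal D(\mathbf V,\mathscr C)-\sum_{i\ge K}\lambda_i(\mathbf S)}{\lambda_{K-1}(\mathbf S)-\lambda_K(\mathbf S)} .$$
Corollary 1 of [1] asserts that $\delta\le(K-1)/2$ and $\tau(\delta)\le p_{\min}$ together imply $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\tau(\delta)p_{\max}$. This implication is false.

**Example 1.** Take $K=2$ and the collinear points $-1,-1,0,1,1$. Optimal clusters on a line are intervals, and the four possible splits have distortions $\frac{11}4,\frac23,\frac23,\frac{11}4$. Hence both
$$\mathscr C=(-1,-1\mid0,1,1)\qquad\text{and}\qquad\mathscr C^{\rm opt}=(-1,-1,0\mid1,1)$$
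are optimal. The only nonzero eigenvalue of $\mathbf S$ is $4$, so $\delta=\frac16$ and $\tau(\delta)=\frac5{18}<\frac25=p_{\min}$. The asserted bound is $\frac5{18}\cdot\frac35=\frac16$, but the ME distance is $\frac15$. The tie is inessential: moving the middle point slightly to the left makes the optimum unique and preserves the violation.

We do retain one idea of Meilă's, which is to reach the ME distance through the $\chi^2$ distance $\Delta$ between partitions [3], [5]. Lemma 2 below is a sharper form of her conversion $\mathrm d_{\rm ME}\le p_{\max}\Delta$, and we prove it from scratch.

## III. Results for Spherical GMMs

### A. Description of the Theorems

The statement to be proved is the following.

**Theorem 1** ([1, Theorem 1]). *Let $N>F>K$, let the means be linearly independent, and suppose that $\delta_0<\zeta(w_{\min})$. Let $0<\epsilon\le\min\{w_{\min}/2,\lambda_{\min},(K-1)\bar\sigma^2\}$ satisfy*
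$$\delta_\epsilon:=\frac{(K-1)\bar\sigma^2+\epsilon}{\lambda_{\min}-\epsilon}\le\zeta(w_{\min}-\epsilon).$$
*If $t\ge1$ and $N\ge CF^5K^2t^2/\epsilon^2$, then with probability at least $1-36KF^2e^{-t^2F}$ every optimal clustering obeys*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\tau(\delta_\epsilon)\,(w_{\max}+\epsilon).$$

In [1], the constant $C$ may depend on the mixture. We obtain Theorem 1 with an absolute constant, from a statement that contains no $\epsilon$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $\lambda_{\min}>0$, $t\ge1$ and $N\ge Ct^2F/w_{\min}$. Then, with probability at least $1-3Ke^{-t^2F}$, both statements below hold for every optimal clustering.*

*(a) If $\delta_0\le1/5$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le1.8\,\delta_0w_{\max}$.*

*(b) If $K=2$ and $\delta_0\le w_{\min}$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\delta_0/2$.*

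*Proof of Theorem 1 from Theorem 2.* Linear independence gives $\lambda_{\min}>0$, and $\epsilon^2\le w_{\min}$ gives the required sample size. Note that $\zeta(p)\le p$.

If $K\ge3$, then $w_{\min}\le1/3$, so $\delta_0<\frac{1/3}{1+\sqrt{2/3}}<\frac15$. Thus (a) applies, and $1.8\,\delta_0\le\tau(\delta_0)$.

If $K=2$, then $\delta_0<w_{\min}\le\frac12$. Thus (b) applies, and $\delta_0/2\le\delta_0(1-\delta_0)\le\tau(\delta_0)w_{\max}$.

In both cases the ME distance is at most $\tau(\delta_0)w_{\max}$. Finally, $\delta_0\le\delta_\epsilon\le\frac12$, and $\tau$ is increasing on $[0,\frac12]$. ∎

**Remark 1.** The proof uses more about the components than their means and variances, and Example 1 explains why. Read its clustering $\mathscr C$ as a non-Gaussian mixture on the line. Then $\bar\sigma^2=\frac2{15}$, $\lambda_{\min}=\frac23$ and $\delta_0=\frac15<\zeta(\frac25)$. Yet $\tau(\delta_0)w_{\max}=\frac{24}{125}$ is less than the error $\frac15$.

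### B. Useful Definitions and Lemmas

Fix the sample and an optimal clustering, with centroids $\mathbf c_1,\dots,\mathbf c_K$. Draw an index $n$ uniformly from $[N]$. **The symbols $\mathsf P$ and $\mathsf E$ refer to this draw, with the sample held fixed.** Let $I=k_n$ be the true label of $n$, and let $J$ be its label in the optimal clustering. Put
$$X:=\mathbf v_n,\qquad U:=\mathbf u_I,\qquad Z:=\mathbf z_n,\qquad\text{so that}\quad X=U+\sigma_IZ.$$
Let $p_k:=\mathsf P(I=k)$, $q_j:=\mathsf P(J=j)$, $p_{kj}:=\mathsf P(I=k,J=j)$ and $a_{kj}:=p_{kj}/p_k$.

The Wasserstein distance $W_2$ between two laws on $\mathbb R$ is the least $L^2$ distance between random variables having those laws. Throughout, $\eta:=10^{-4}$.

**Definition 1.** The sample is *regular* if, for every $k\in[K]$:

- (R1) $|p_k-w_k|\le\eta w_k$;
- (R2) for every unit vector $\mathbf b$, the law of $\mathbf b^TZ$ given $I=k$ is within $W_2$ distance $\eta$ of $\mathcal N(0,1)$.

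Under (R2), for any unit vector $\mathbf b$ we can enlarge the probability space to carry a variable $g$ such that, for each $k$,
$$g\sim\mathcal N(0,1)\ \text{ given } I=k,\qquad \mathsf E[(\mathbf b^TZ-g)^2\mid I=k]\le\eta^2.\tag{1}$$
The vector $\mathbf b$ may depend on the sample and on the clustering. From (R1) and the formula $\operatorname{Var}(\mathbf b^TU)=\min_y\sum_kp_k(\mathbf b^T\mathbf u_k-y)^2$, we also get
$$\mathsf E\sigma_I^2\le(1+\eta)\bar\sigma^2,\qquad \operatorname{Cov}(U)\succeq(1-\eta)\bar{\boldsymbol\Sigma}_0.\tag{2}$$

The first lemma contains all that we need about the Gaussian shape.

**Lemma 1.** *(i) If $g\sim\mathcal N(0,1)$ and $\mathcal A$ is an event of probability $p$, then $\mathsf E[g\mathbf 1_{\mathcal A}]\le\sqrt{2p(1-p)/\pi}$.*

*(ii) If $G$ is Gaussian with any mean and with variance $s^2>0$, then $\mathsf P(G\le0)\,\mathsf E[G\mid G>0]^2\le\pi s^2/8$.*

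*Proof.* The square $[-|x|,|x|]^2$ has standard Gaussian measure $1-4\Phi(x)Q(x)$. A centered disc of radius $r$ has measure $1-e^{-r^2/2}$. The circumscribed and inscribed discs therefore give
$$e^{-x^2}\le4\Phi(x)Q(x)\le e^{-x^2/2}.\tag{3}$$

(i) We may assume $0<p<1$. Choose $x$ with $Q(x)=p$. Then $\mathsf E[g\mathbf 1_{\mathcal A}]\le xp+\mathsf E(g-x)_+=\phi(x)$, and the left inequality in (3) finishes the proof.

(ii) By scaling, take $s=1$, and let $x$ be the mean. The quantity to bound is $f:=Qm^2$, where $m(x):=x+\phi(x)/\Phi(x)>0$. It tends to $0$ as $x\to+\infty$. It also does so as $x\to-\infty$, because the Mills ratio bound $\phi(y)/Q(y)\le y+1/y$ gives $m(-y)\le1/y$ for $y>0$. Hence $f$ is largest at a critical point.

Since $m'=1-m\phi/\Phi$, the equation $f'=0$ reads $\phi m=2Q(1-m\phi/\Phi)$. Its solution is $m=2\Phi Q/((1+Q)\phi)$. At such a point, the right inequality in (3) gives
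$$f=\frac{4Q}{(1+Q)^2}\Big(\frac{\Phi Q}{\phi}\Big)^2\le\Big(\frac{\sqrt{2\pi}}4\Big)^2=\frac\pi8.\qquad∎$$

The second lemma concerns only the table $(p_{kj})$, whose marginals are assumed positive.

**Lemma 2.** *If $\Delta:=K-\sum_{k,j}p_{kj}^2/(p_kq_j)<1$, then*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le p_{\max}\frac{\Delta}{2-\Delta},\qquad\text{where } p_{\max}:=\max_kp_k.$$

*Proof.* We have $K-\Delta=\sum_jS_j$, where $S_j:=\sum_k(p_{kj}/q_j)a_{kj}$ is a weighted average of column $j$ of the matrix $(a_{kj})$. Mark one largest entry in each column. The marked entries sum to at least $K-\Delta>K-1$, while each row sums to $1$. So every row contains a mark, and after relabeling the columns the marks lie on the diagonal.

Put $e:=\sum_k(1-a_{kk})\le\Delta$ and $x:=\mathsf P(I\ne J)/p_{\max}\le e$. For $k\ne j$ we have $a_{jj}-a_{kj}\ge a_{jj}+a_{kk}-1\ge1-e>0$. Also $q_j\le p_j+\mathsf P(I\neq J)\le(1+x)p_{\max}$. Therefore
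$$\Delta-e=\sum_j(a_{jj}-S_j)=\sum_j\sum_{k\ne j}\frac{p_{kj}}{q_j}(a_{jj}-a_{kj})\ge(1-e)\frac{x}{1+x}.$$
It follows that $1-\Delta\le\frac{1-e}{1+x}\le\frac{1-x}{1+x}$, that is, $x\le\Delta/(2-\Delta)$. ∎

The last lemma is the only place where the randomness of the sample enters. Its proof is a standard net argument, given in the Appendix.

**Lemma 3.** *There is an absolute constant $C$ such that, if $t\ge1$ and $N\ge Ct^2F/w_{\min}$, the sample is regular with probability at least $1-3Ke^{-t^2F}$.*

It remains to prove (a) and (b) for a regular sample.

### C. Proof of Theorem 2(a)

We bound $A:=\mathsf E\|\mathbf c_J-U\|^2$ above by the noise and below by $\Delta$.

*Upper bound.* Optimality gives $\mathsf E\|X-\mathbf c_J\|^2\le\mathcal D(\mathbf V,\mathscr C)/N\le\mathsf E\|X-U\|^2$. Expanding the left side around $U$ yields $A\le2\,\mathsf E\langle\sigma_IZ,\mathbf c_J-U\rangle$. Both $\sigma_I$ and $\mathbf c_J-U$ are functions of $(I,J)$, so we may replace $Z$ by its conditional means $\bar{\mathbf z}_{kj}:=\mathsf E[Z\mid I=k,J=j]$, taken to be zero when $p_{kj}=0$. The Cauchy–Schwarz inequality then gives
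$$A\le4\sum_kp_k\sigma_k^2\sum_ja_{kj}\|\bar{\mathbf z}_{kj}\|^2.$$

If $\bar{\mathbf z}_{kj}\ne0$, let $\mathbf b$ be its direction. By (1), Cauchy–Schwarz and Lemma 1(i),
$$a_{kj}\|\bar{\mathbf z}_{kj}\|=\mathsf E[\mathbf b^TZ\,\mathbf 1_{J=j}\mid I=k]\le\sqrt{a_{kj}}\Big(\sqrt{\tfrac2\pi(1-a_{kj})}+\eta\Big).$$
Thus $a_{kj}\|\bar{\mathbf z}_{kj}\|^2\le\frac2\pi(1-a_{kj})+2\eta$ for all $k$ and $j$. The sum over $j$ is at most $\frac2\pi(K-1)+2\eta K\le0.64(K-1)$. By (2),
$$A\le2.56\,(1+\eta)(K-1)\bar\sigma^2.\tag{4}$$

*Lower bound.* By (2), the top $K-1$ eigenvalues of $\operatorname{Cov}(U)$ are at least $(1-\eta)\lambda_{\min}$. Let $f_1,\dots,f_{K-1}$ be the coordinates of $U-\mathsf EU$ along corresponding orthonormal eigenvectors, scaled to unit variance. Then
$$A\ge\mathsf E\|U-\mathsf E[U\mid J]\|^2\ge(1-\eta)\lambda_{\min}\sum_{i=1}^{K-1}\mathsf E\operatorname{Var}(f_i\mid J).$$
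Together with the constant $1$, the $f_i$ form an orthonormal basis of the $K$-dimensional space of functions of $I$. The last sum is therefore the trace of the quadratic form $f\mapsto\mathsf E\operatorname{Var}(f\mid J)$ on that space. In the orthonormal basis $\mathbf 1_{I=k}/\sqrt{p_k}$, the same trace is $\sum_k\big(1-\sum_jp_{kj}^2/(p_kq_j)\big)=\Delta$. Hence
$$A\ge(1-\eta)\lambda_{\min}\Delta.\tag{5}$$

By (4) and (5), $\Delta\le2.6\,\delta_0\le0.52$. Lemma 2 now gives
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le(1+\eta)w_{\max}\frac{2.6\,\delta_0}{1.48}\le1.8\,\delta_0w_{\max}.\qquad∎$$

### D. Proof of Theorem 2(b)

For two components, Theorem 1 allows $\delta_0$ to approach $\frac12$, and we use the geometry of the optimum. Its two clusters are separated by a hyperplane. Since a centroid is an average, the points of some component must lie on average at least as deep inside a given cluster as its centroid does. By Lemma 1(ii), that component has little mass on the other side. We now make this precise.

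*The centroids are far apart.* Let $h:=\|\mathbf c_1-\mathbf c_2\|/2$ and $\mathbf m_k:=\mathsf E[X\mid I=k]$. The hypothesis $\delta_0\le w_{\min}$ gives
$$\sigma_k^2\le\bar\sigma^2/w_{\min}\le\lambda_{\min}=w_1w_2\|\mathbf u_1-\mathbf u_2\|^2.$$
By (1), $\|\mathbf m_k-\mathbf u_k\|\le\eta\sigma_k\le\eta\|\mathbf u_1-\mathbf u_2\|/2$. Minimizing the distortion maximizes the between-cluster variance, so
$$4q_1q_2h^2\ge p_1p_2\|\mathbf m_1-\mathbf m_2\|^2\ge(1-\eta)^4\lambda_{\min}.$$
Put $s_k:=\sigma_k/h$. Using (2) and $4q_1q_2\le1$, we obtain
$$s_k^2\le1.01,\qquad \mathsf Es_I^2\le1.01\cdot4q_1q_2\,\delta_0.\tag{6}$$

*Each cluster holds most of some component.* We claim that
$$\mathsf P(J=2\mid I=k)\le0.49\,s_k^2\quad\text{for some }k\in\{1,2\}.\tag{7}$$

Let $\mathbf b:=(\mathbf c_1-\mathbf c_2)/(2h)$ and $Y:=\mathbf b^T\big(X-\frac{\mathbf c_1+\mathbf c_2}2\big)/h$, so that $\mathsf E[Y\mid J=1]=1$. No point is strictly closer to the other centroid than to its own, since reassigning it would lower the distortion. Thus $Y>0$ implies $J=1$.

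Substitute the variable $g$ of (1) for $\mathbf b^TZ$ in $Y$, and call the result $Y'$. Put
$$G:=Y'-0.01,\qquad \xi:=10^4(Y-Y')^2.$$
Given $I=k$, the variable $G$ is Gaussian with variance $s_k^2$, and $\xi$ has mean at most $10^{-4}s_k^2$. Whenever $\xi\le1$, we have $G\le Y\le G+0.02$. This leads to two pointwise inequalities:
$$\mathbf 1_{J=2}\le\mathbf 1_{G\le0}+\xi,\qquad (Y-0.92)\mathbf 1_{J=1}\le(G-0.9)\mathbf 1_{G>0}+2\xi.\tag{8}$$
Indeed, if $\xi\le1$, then either $G>0$, which forces $J=1$, or $G\le0$, which forces $Y\le0.02$. Both inequalities follow in either case. If $\xi>1$, the first is trivial. For the second, $|Y-Y'|\le\xi$ bounds the left side by $(G-0.9)_++\xi$, and $(G-0.9)_+\le(G-0.9)\mathbf 1_{G>0}+1$.

Suppose that (7) fails. The first inequality in (8) gives $\mathsf P(G\le0\mid I=k)\ge0.4899\,s_k^2$ for both $k$. Since $\pi/8<0.4899\cdot0.9^2$, Lemma 1(ii) gives $\mathsf E[G\mid G>0,I=k]\le0.9$ for both $k$. Taking expectations in the second inequality, and using (6) with $\delta_0\le\frac12$, we get
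$$0.08\,q_1\le2\,\mathsf E\xi\le2\cdot10^{-4}\,\mathsf Es_I^2\le0.001\,q_1.$$
This contradiction proves (7).

*Matching the labels.* By symmetry, some $k'$ satisfies $\mathsf P(J=1\mid I=k')\le0.49\,s_{k'}^2$. If $k'=k$, adding the two bounds would give $1\le0.98\,s_k^2$, contrary to (6). We may therefore match component $k$ with cluster 1 and component $k'$ with cluster 2. By (6),
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le0.49\,\mathsf Es_I^2\le\delta_0/2.\qquad∎$$

## IV. Other Extensions

The proof of Theorem 2(a) uses optimality only in its first line. Its bound therefore holds for every $K$-clustering whose distortion is at most that of the target clustering.

Regularity also survives dimensionality reduction. Let $\mathbf P$ be any matrix with $F$ rows and orthonormal columns, possibly computed from the data. Since $\mathbf P$ maps unit vectors to unit vectors, a regular sample $\mathbf V$ yields a regular sample $\mathbf P^T\mathbf V$ with means $\mathbf P^T\mathbf u_k$. On the same event, Theorem 2 thus holds for all such projected datasets at once, with $\lambda_{\min}$ replaced by $\lambda_{K-1}(\mathbf P^T\bar{\boldsymbol\Sigma}_0\mathbf P)$ whenever the latter is positive.

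## V. Conclusion and Future Work

The theorem of Liu and Tan follows from one coarse property of the sample: within each component, every one-dimensional projection is roughly Gaussian. Two questions remain.

1. Theorems 2–4 of [1] give companion bounds after principal component analysis and for log-concave mixtures. We do not claim them here. Their published proofs also use the implication refuted in Example 1. Can their constants be recovered by a direct argument?
2. The constants $1.8$ and $1/2$ in Theorem 2 were chosen to imply Theorem 1. What are the best ones?

## Appendix: Proof of Lemma 3

We use four textbook facts.

- (F1) A binomial variable with mean $\mu$ deviates from $\mu$ by more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/3}$ (Chernoff's bound).
- (F2) An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $r$ with probability at most $e^{-r^2/(2L^2)}$ [12].
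- (F3) The unit sphere of $\mathbb R^F$ has an $r$-net with at most $(1+2/r)^F$ points [13].
- (F4) Weak convergence together with convergence of second moments implies convergence in $W_2$ [14, Theorem 6.9].

By (F1), if $C$ is large, then (R1) fails for some $k$ with probability at most $2Ke^{-t^2F}$. Condition on labels that satisfy (R1), and fix $k$. The $k$-th component has $\ell\ge Ct^2F/2$ points. Let $W(\mathbf b)$ denote the distance in (R2).

For fixed $\mathbf b$, the quantity $W(\mathbf b)$ is a function of the $\ell$ independent standard normal variables $\mathbf b^T\mathbf z_n$ with $k_n=k$. This function is $\ell^{-1/2}$-Lipschitz, by the triangle inequality for $W_2$. Its law depends only on $\ell$, and it tends to zero in probability as $\ell\to\infty$, by the law of large numbers and (F4). For a large absolute $C$, its median is therefore at most $\eta/4$.

By (F2) and (F3), we have $W\le\eta/2$ throughout an $(\eta/4)$-net of the sphere, except with probability at most
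$$(9/\eta)^Fe^{-\ell\eta^2/32}\le e^{-t^2F},$$
again for a large absolute $C$.

On this event, let $M:=\sup_{\mathbf b}W(\mathbf b)$, which is finite. Given $I=k$, the projection of $Z$ on any unit vector has $L^2$ norm at most $1+M$. Hence $|W(\mathbf b)-W(\mathbf b')|\le(1+M)\|\mathbf b-\mathbf b'\|$. It follows that $M\le\eta/2+(1+M)\eta/4$, and so $M\le\eta$. A union bound over $k$ completes the proof. ∎
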